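\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Asymptotically optimal linear rates of asymptotic regularity\\ for resolvents in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the best constant in linear rates of asymptotic regularity for firmly nonexpansive mappings asymptotically doubles when one passes from Hilbert spaces to CAT(0) spaces. Given $n$ evaluations of such a mapping with a fixed point within distance $M$ of a known point, the smallest residual that can be guaranteed in all CAT(0) spaces is $(2-o(1))M/(n+1)$, whereas $M/(n+1)$ is attainable in Hilbert spaces. For jointly firmly nonexpansive families with prescribed step sizes, the corresponding constant tends to $2$ if and only if the largest step becomes negligible compared with the sum of the steps. The upper bound comes from a Halpern-type proximal point algorithm. The lower bound holds for arbitrary methods, even randomized ones, on products of sufficiently many hyperbolic planes or trees, when $M$ is large in terms of the other parameters.
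\end{abstract}

\section{Introduction}

Cheval and Leu\c{s}tean computed in \cite{CheLeu} linear rates of asymptotic regularity for several iterations, among them the Halpern-type abstract proximal point algorithm of Sipo\c{s} \cite{Sip22},
\begin{equation}\label{halpern}
x_{n+1}=(1-\alpha_n)u+\alpha_nT_nx_n.
\end{equation}
Here $T_n$ plays the role of a resolvent of order $\gamma_n$. For $\alpha_n=\frac{n}{n+2}$ and $\gamma_n=\frac{n+2}{n+1}$, they obtained $d(x_n,T_nx_n)\le \frac{10M}{n+2}$, where $M$ bounds the distances from $x_0$ and $u$ to a common fixed point. This estimate holds in $W$-hyperbolic spaces. Both of its applications in \cite{CheLeu}, to monotone operators and to convex functions, concern jointly firmly nonexpansive families in CAT(0) spaces. We ask how far the constant $10$ can be lowered for such families if \eqref{halpern} may be replaced by any other method.

For a single firmly nonexpansive mapping $T$ of a Hilbert space, the answer is known. Lieder's bound $\frac{2M}{n+1}$ for the Halpern iteration \cite{Lie21}, applied to the nonexpansive reflection $2T-\operatorname{Id}$, gives $\|x_n-Tx_n\|\le\frac{M}{n+1}$. This is the accelerated proximal point method of Kim \cite{Kim21}, and Park and Ryu \cite{ParRyu22} proved that no deterministic method has a better dimension-free bound. In complete CAT(0) spaces, the bound $\frac{2M}{n+1}$ is available for all nonexpansive mappings by the work of Pinto and Pischke \cite{PinPis} on adaptive anchoring. These results leave the best constant for firmly nonexpansive mappings in CAT(0) spaces between $1$ and $2$.

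We prove that it is asymptotically $2$. This is so even for Hadamard manifolds, where geodesics extend uniquely and reflections can still be computed. Thus, to first order, firm nonexpansiveness gives no advantage over nonexpansiveness in bounds that are independent of the space.

For a sequence $(\gamma_n)$ of positive reals, put
\[
\Gamma_n=\sum_{k=0}^n\gamma_k,\qquad \varepsilon_n=\frac1{\Gamma_n^2}\sum_{k=0}^n\gamma_k^2.
\]
Let $X$ be a CAT(0) space with a base point $o$. A family $(T_n)$ of self-mappings of $X$ is \emph{$M$-admissible} if it is jointly firmly nonexpansive with respect to $(\gamma_n)$ and has a common fixed point $p$ with $d(o,p)\le M$. A \emph{method} is a sequence of arbitrary mappings $Q_k:X^k\to X$, $k\in\N$. It generates the points
\[
x_k=Q_k(T_0x_0,\dots,T_{k-1}x_{k-1}).
\]
The method may depend on $X$, $o$, $M$, $(\gamma_n)$ and on the index at which it is judged.

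\begin{theorem}\label{main}
Let $(\gamma_k)$ be a sequence of positive reals and $n\in\N$.
\begin{enumerate}
\item There are weights $(\alpha_k)$, depending only on $(\gamma_k)$, such that, in every CAT(0) space and for every $M$-admissible family, the iteration \eqref{halpern} with $x_0=u=o$ satisfies
\[
d(x_n,T_nx_n)\le \frac{2}{1+\varepsilon_n/8}\cdot\frac{M\gamma_n}{\Gamma_n}.
\]
\item Let $Y$ be the hyperbolic plane or the rooted binary tree, $r\ge1$ an integer, $\eta\in(0,1)$ and $\nu=\sqrt{\varepsilon_n+1/r}$. For every $M$ that is sufficiently large in terms of $n,\gamma_0,\dots,\gamma_n,r,\eta$, there is a finite nonempty collection of $M$-admissible families on $Y^r$ such that every method satisfies
\[
d(x_n,T_nx_n)\ge\Bigl(2-4\nu\ln\frac4\nu\Bigr)\frac{M\gamma_n}{\Gamma_n}
\]
for at least a fraction $1-\eta$ of these families.
\end{enumerate}
\end{theorem}

The main result is (ii). As the collection does not depend on the method, averaging shows that every randomized method obeys the same lower bound, with probability at least $1-\eta$, on one of the families. By rescaling the metric, one can instead fix $M$ and make the curvature very negative, or the edges very short. In contrast, the constant $1$ is attainable in every Hilbert space and in every single tree (Proposition~\ref{one}).

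The proof of (ii) combines two known sources of hardness. The first is the signed cyclic shift of Park and Ryu \cite{ParRyu22}; shifts also give the lower bound of Contreras and Cominetti \cite{ConCom23} in normed spaces. The second is the possibility of hiding a target in a negatively curved space. It was used for convex minimization with first-order oracles by Hamilton and Moitra \cite{HamMoi21} and by Criscitiello and Boumal \cite{CriBou22,CriBou23}; see \cite{Cri26,Wu26} for recent tight bounds. In particular, maxima of distance functions to convex sets serve as hard functions in \cite{CriBou23}. We hide one convex function in each factor of $Y^r$ and let a shift act on the \emph{values} of these functions. The shift produces the constant $2$, and the hidden functions prevent a method from halving it by extrapolation.

\section{Preliminaries}

A geodesic space $(X,d)$ is CAT(0) if, for all $x,y,z\in X$ and $t\in[0,1]$,
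\begin{equation}\label{CN}
d^2(z,(1-t)x+ty)\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y),
\end{equation}
where $(1-t)x+ty$ is the point at distance $t\,d(x,y)$ from $x$ on a geodesic from $x$ to $y$. Geodesics are then unique. Products carry the $\ell^2$ metric; a product of CAT(0) spaces is CAT(0), and its convex combinations are formed coordinatewise. In a complete CAT(0) space, the distance to a nonempty closed convex set is attained and is a convex $1$-Lipschitz function. See \cite{Bac14} for these facts.

We write
\[
\ip{x}{y}_z=\tfrac12\bigl(d^2(z,x)+d^2(z,y)-d^2(x,y)\bigr),
\]
which equals $\ip{x-z}{y-z}$ in a Hilbert space. The Cauchy--Schwarz inequality for CAT(0) spaces \cite{BerNik08} states that
\begin{equation}\label{CS}
|\ip{x}{y}_z-\ip{x}{y'}_z|\le d(z,x)\,d(y,y').
\end{equation}

Following Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LNS18}, a family $(T_n)$ is \emph{jointly firmly nonexpansive} with respect to $(\gamma_n)$ if
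\begin{equation}\label{JFNE}
d(T_kx,T_ly)\le d\bigl((1-\alpha)x+\alpha T_kx,(1-\beta)y+\beta T_ly\bigr)
\end{equation}
for all $k,l\in\N$, $x,y\in X$ and $\alpha,\beta\in[0,1]$ with $(1-\alpha)\gamma_k=(1-\beta)\gamma_l$. If $(\gamma_n)$ is constant, this means that all the $T_n$ are equal to one firmly nonexpansive mapping. By \cite[Propositions 3.9 and 3.10]{LNS18}, \eqref{JFNE} implies
\begin{align}
\frac1{\gamma_k}\ip{x}{T_ly}_{T_kx}+\frac1{\gamma_l}\ip{y}{T_kx}_{T_ly}&\le0,\label{P2}\\
d(T_kx,T_lx)&\le\frac{|\gamma_k-\gamma_l|}{\gamma_k}\,d(x,T_kx).\label{C1}
\end{align}
A function $\Phi:\N\to\N$ is a \emph{rate of $(T_n)$-asymptotic regularity} of $(x_n)$ if $d(x_n,T_nx_n)\le\frac1{k+1}$ whenever $n\ge\Phi(k)$.

Let $Y$ be a complete CAT(0) space and $\psi:Y\to\R$ be convex and $L$-Lipschitz. For $t\ge0$, we denote by $P^\psi_ty$ the unique minimizer of $t\psi+\frac12d^2(y,\cdot)$.

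\begin{lemma}\label{prox}
Let $z=P_t^\psi y$.
\begin{enumerate}
\item $\ip{y}{w}_z\le t(\psi(w)-\psi(z))$ for all $w\in Y$.
\item $d(y,z)\le tL$ and $\psi(y)-tL^2\le\psi(z)\le\psi(y)$.
\item $P^\psi_{(1-\alpha)t}((1-\alpha)y+\alpha z)=z$ for all $\alpha\in[0,1]$.
\item The mapping $s\mapsto P_s^\psi y$ is continuous on $[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), compare the objective at $z$ and at $(1-s)z+sw$, use \eqref{CN}, divide by $s$ and let $s\to0$. With $w=y$ we get $d^2(y,z)\le t(\psi(y)-\psi(z))\le tL\,d(y,z)$, hence (ii). Proximal mappings of positive orders are jointly firmly nonexpansive \cite[Proposition 3.17]{LNS18}. Thus (iii) follows from \eqref{JFNE} with $\beta=0$, the case $(1-\alpha)t=0$ being trivial. Finally, (iv) follows from \eqref{C1} and (ii).
\end{proof}

\section{Optimal constants for $(T_n)$-asymptotic regularity}

Throughout, $(\gamma_n)$ is an arbitrary sequence of positive reals. The first two subsections contain the upper bounds, and the next three prove the lower bound.

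\subsection{The Halpern-type algorithm in CAT(0) spaces}

Let $(T_n)$ be an $M$-admissible family on a CAT(0) space, with common fixed point $p$ as in the definition. Let $(x_n)$ be given by \eqref{halpern} with $x_0=u=o$ and $\alpha_n\in[0,1)$. We adapt the Hilbert space arguments of \cite{Lie21,Dia20}. Put
\[
z_n=T_nx_n,\qquad g_n=\frac{d(x_n,z_n)}{\gamma_n},\qquad G_n(y)=\frac{\ip{x_n}{y}_{z_n}}{\gamma_n}.
\]
By \eqref{CS}, $G_n$ is $g_n$-Lipschitz. By \eqref{P2},
\begin{equation}\label{G}
G_n(p)\le0\qquad\text{and}\qquad G_n(z_{n+1})+G_{n+1}(z_n)\le0.
\end{equation}

\begin{lemma}\label{step}
Let $\gamma=\gamma_{n+1}$, $b=\frac1{1-\alpha_n}$ and $t>0$. If $2G_n(u)\ge tg_n^2$, then $2G_{n+1}(u)\ge t'g_{n+1}^2$, where
\begin{equation}\label{tprime}
t'=2\gamma b-\frac{\gamma^2b(b-1)}{t}.
\end{equation}
\end{lemma}
\begin{proof}
Let $a=1/b$ and $D=d(u,z_n)$. Then $d(z_n,x_{n+1})=aD$, $d(u,x_{n+1})=(1-a)D$ and, by \eqref{CN},
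\[
d^2(y,x_{n+1})\le a\,d^2(y,u)+(1-a)d^2(y,z_n)-a(1-a)D^2
\]
for all $y$. Taking $y=x_n$ and $y=z_{n+1}$, we obtain, respectively,
\begin{equation}\label{two}
G_n(x_{n+1})\ge aG_n(u),\qquad aG_{n+1}(u)+(1-a)G_{n+1}(z_n)\ge\gamma g_{n+1}^2.
\end{equation}
The first inequality, \eqref{G} and the Lipschitz property of $G_n$ give
\[
-G_{n+1}(z_n)\ge G_n(z_{n+1})\ge G_n(x_{n+1})-\gamma g_ng_{n+1}
\ge\frac{at}2g_n^2-\gamma g_ng_{n+1}\ge-\frac{\gamma^2}{2at}g_{n+1}^2.
\]
Insert this in the second inequality of \eqref{two} and multiply by $2b$.
\end{proof}

\begin{proposition}\label{upper}
\begin{enumerate}
\item If $\alpha_n=\Gamma_n/\Gamma_{n+1}$ for all $n$, then $d(x_n,T_nx_n)\le 2M\gamma_n/\Gamma_n$ for all $n$.
\item There are weights $(\alpha_n)$, depending only on $(\gamma_n)$, such that for all $n$,
\[
d(x_n,T_nx_n)\le 2M\gamma_n\Bigl(\Gamma_n+\frac18\sum_{k=0}^n\frac{\gamma_k^2}{\Gamma_k}\Bigr)^{-1}.
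\]
\end{enumerate}
\end{proposition}
\begin{proof}
We have $2G_0(u)=2\gamma_0g_0^2$. Moreover, if $2G_n(u)\ge tg_n^2$ with $t>0$, then $tg_n^2\le2G_n(u)-2G_n(p)\le2Mg_n$, so $g_n\le2M/t$.

For (i), note that $t=\Gamma_n$ and $b=\Gamma_{n+1}/\gamma_{n+1}$ give $t'=\Gamma_{n+1}$ in \eqref{tprime}, and use induction.

For (ii), let $t_0=2\gamma_0$. Given $t_n$, write $\gamma=\gamma_{n+1}$, choose $\alpha_n$ so that $b=\max\{1,\frac{t_n}{\gamma}+\frac12\}$, and let $t_{n+1}$ be given by \eqref{tprime} with $t=t_n$. Then
\[
t_{n+1}=t_n+\gamma+\frac{\gamma^2}{4t_n}\quad\text{if }t_n\ge\frac\gamma2,\qquad\qquad t_{n+1}=2\gamma\quad\text{otherwise}.
\]
In both cases $t_{n+1}\le t_n+2\gamma$, so $t_n\le2\Gamma_n$ for all $n$. It follows that, in both cases, $t_{n+1}\ge t_n+\gamma+\gamma^2/(8\Gamma_{n+1})$. Summing these inequalities and using $g_n\le2M/t_n$ gives the result.
\end{proof}

Since $\sum_{k\le n}\gamma_k^2/\Gamma_k\ge\varepsilon_n\Gamma_n$, Theorem~\ref{main}(i) follows.

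\subsection{Hilbert spaces and trees}

For comparison, we record that the constant $1$ is attainable, for arbitrary step sizes, in two basic classes of CAT(0) spaces. For constant step sizes, the Hilbert space case is due to Kim \cite{Kim21} and Lieder \cite{Lie21}.

\begin{proposition}\label{one}
If $X$ is a Hilbert space or an $\R$-tree, there is a method such that $d(x_n,T_nx_n)\le M\gamma_n/\Gamma_n$ for all $n$ and all $M$-admissible families.
\end{proposition}
\begin{proof}
In a Hilbert space, take $x_0=o=0$ and put
\[
z_n=T_nx_n,\qquad e_n=\frac{\Gamma_n}{\gamma_n}(x_n-z_n),\qquad x_{n+1}=\frac{\Gamma_nz_n-\gamma_{n+1}e_n}{\Gamma_{n+1}}.
\]
Then
\[
z_{n+1}-z_n=-\frac{\gamma_{n+1}}{\Gamma_{n+1}}(e_n+e_{n+1}+z_n)=-\frac{\gamma_{n+1}}{\Gamma_n}(e_n+e_{n+1}+z_{n+1}).
\]
By \eqref{P2}, $\ip{e_{n+1}/\Gamma_{n+1}-e_n/\Gamma_n}{z_{n+1}-z_n}\ge0$. Substituting the two expressions above, we see that $\|e_n\|^2+\ip{e_n}{z_n}$ is nonincreasing. It vanishes for $n=0$, and $\ip{e_n}{p-z_n}\le0$ by \eqref{P2}. Hence $\|e_n\|^2\le-\ip{e_n}{p}\le M\|e_n\|$.

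In an $\R$-tree, take $x_0=o$ and $x_{n+1}=T_nx_n$. By \eqref{JFNE} with $y=p$, the point of $[x_n,x_{n+1}]$ nearest to $p$ is $x_{n+1}$. In a tree this means that $x_{n+1}\in[x_n,p]$, so $\sum_kd(x_k,x_{k+1})\le M$. It remains to use that $d(x_k,x_{k+1})/\gamma_k$ is nonincreasing \cite[Proposition 3.12]{LNS18}.
\end{proof}

\subsection{Hidden convex functions}

From now on, $Y$ is the hyperbolic plane of curvature $-1$ with a base point $o$, or the infinite binary tree with unit edges and root $o$. Fix integers $B,N\ge2$ and $\delta$ such that
\begin{equation}\label{delta}
2^\delta\ge6B+2,\qquad\delta\ge16N^2,
\end{equation}
and put $L=1+\frac1N$ and $\ell=N\delta$. We consider finite words over $\{1,\dots,B\}$. The length of a word $\sigma$ is $|\sigma|$, and $\sigma|j$ is its prefix of length $j$.

\begin{lemma}\label{sets}
There are nonempty closed convex sets $H_\sigma\subseteq Y$, indexed by all words, with the following properties.
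\begin{enumerate}
\item $H_{\sigma1},\dots,H_{\sigma B}$ are pairwise disjoint subsets of $H_\sigma$.
\item If $y\in Y$ is not an interior point of $H_\sigma$, there is $t\ge0$ such that, for every proper extension $\tau$ of $\sigma$,
\[
\bigl|d(y,H_\tau)-t-(|\tau|-|\sigma|)\delta\bigr|\le2.
\]
\item $d(o,H_\sigma)\le|\sigma|\delta+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the tree, choose vertices $q_\sigma$ of depth $|\sigma|\delta$ such that $q_{\sigma1},\dots,q_{\sigma B}$ are distinct descendants of $q_\sigma$. Let $H_\sigma$ be the subtree rooted at $q_\sigma$. The three properties hold, with $t=d(y,q_\sigma)$ in (ii).

For the hyperbolic plane we use the upper half-plane model with $o=\sqrt{-1}$. Let $\rho_j=e^{-j\delta}$, define real numbers $q_\emptyset=0$ and $q_{\sigma a}=q_\sigma+3a\rho_{|\sigma|+1}$, and let
\[
H_\sigma=\{y\in Y:|y-q_\sigma|\le\rho_{|\sigma|}\}.
\]
These sets are hyperbolic half-planes. The centres $q_{\sigma a}$ are at least three radii apart. By \eqref{delta}, $|q_\tau-q_\sigma|+\rho_{|\tau|}\le\rho_{|\sigma|}/2$ for every proper extension $\tau$ of $\sigma$. This proves (i).

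For (ii), let $R=|y-q_\sigma|\ge\rho_{|\sigma|}$, and define $t\ge0$ by $e^t=R^2/(\rho_{|\sigma|}\operatorname{Im}y)$. Both numbers $|y-q_\tau|\pm\rho_{|\tau|}$ lie in $[R/2,3R/2]$. With $E=e^{t+(|\tau|-|\sigma|)\delta}\ge1$, the formula for the distance to a geodesic gives
\[
2\sinh d(y,H_\tau)=\frac{|y-q_\tau|^2-\rho_{|\tau|}^2}{\rho_{|\tau|}\operatorname{Im}y}\in\Bigl[\frac E4,\frac{9E}4\Bigr].
\]
As $2\sinh s\le e^s\le2\sinh s+1$ for $s\ge0$, we get $E/4\le e^{d(y,H_\tau)}\le13E/4$, and (ii) follows. Finally, $o$ lies on the boundary of $H_\emptyset$ and the corresponding $t$ is $0$. This gives (iii).
\end{proof}

Let $\sigma$ be a word of length $N$. For $1\le j\le N$, put
\[
D_j=d(\cdot,H_{\sigma|j}),\qquad s_j=1+\frac{N-j}{N^2},\qquad h_j=s_jD_j+(\delta-3)\sum_{i=j+1}^Ns_i,
\]
and define
\[
\psi_\sigma(y)=\max\{h_j(y): j=N\text{ or }y\notin H_{\sigma|j}\}.
\]
The next lemma says that $\psi_\sigma$ is close to the distance to $H_\sigma$, and yet discloses $\sigma$ only letter by letter.

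\begin{lemma}\label{psi}
\begin{enumerate}
\item $\psi_\sigma$ is convex and $L$-Lipschitz, and $D_N\le\psi_\sigma\le LD_N$.
\item Let $1\le j<N$. On the open set $Y\setminus H_{\sigma|j}$, the function $\psi_\sigma$ depends only on $\sigma|(j+1)$ and is at least $(N-j-1)\delta$.
\item Let $1\le j<j'\le N$, $y\notin H_{\sigma|j}$, $t\ge0$ and $z=P_t^{\psi_\sigma}y$. If $z\in H_{\sigma|j'}$, then $\psi_\sigma(z)\le(N-j'+2)\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $y$, and let $I$ be the set of indices occurring in the definition of $\psi_\sigma(y)$. They also occur at all nearby points. Let $j\notin I$, so that $j<N$ and $y\in H_{\sigma|j}$. If $y$ is an interior point of $H_{\sigma|j}$, then $j$ does not occur near $y$. Otherwise $D_{j+1}(y)\ge\delta-2$ by Lemma~\ref{sets}(ii). Then $j+1\in I$ and
\[
h_{j+1}(y)-h_j(y)=s_{j+1}(D_{j+1}(y)-\delta+3)>0,
\]
so $h_j<h_{j+1}$ near $y$. It follows that $\psi_\sigma=\max_{j\in I}h_j$ in a neighbourhood of $y$. Thus $\psi_\sigma$ is locally convex and locally $L$-Lipschitz, and restricting to geodesics gives both properties globally. Finally, $\psi_\sigma\ge h_N=D_N$, and $\psi_\sigma$ vanishes on $H_\sigma$, so $\psi_\sigma\le LD_N$.

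(ii) Let $y\notin H_{\sigma|j}$ and $j<i<N$. By Lemma~\ref{sets}(ii), $D_i(y)\ge\delta-2$ and $D_{i+1}(y)\le D_i(y)+\delta+4$. Hence, by \eqref{delta},
\[
h_i(y)-h_{i+1}(y)=\frac{D_i(y)}{N^2}+s_{i+1}\bigl(D_i(y)-D_{i+1}(y)+\delta-3\bigr)\ge\frac{\delta-2}{N^2}-14\ge0.
\]
As the index $j+1$ occurs in the maximum, the larger indices can be omitted. Furthermore, $\psi_\sigma(y)\ge D_N(y)\ge(N-j)\delta-2$.

(iii) As $z\ne y$, we have $t>0$. Let $q$ be the point at distance $D_{j'}(y)$ from $y$ on a shortest geodesic from $y$ to $H_\sigma$. Since $d(y,q)\le d(y,z)$, the minimality of $z$ gives $\psi_\sigma(z)\le\psi_\sigma(q)$. By (i) and Lemma~\ref{sets}(ii),
\[
\psi_\sigma(q)\le L\bigl(D_N(y)-D_{j'}(y)\bigr)\le L\bigl((N-j')\delta+4\bigr)\le(N-j'+2)\delta.\qedhere
\]
\end{proof}

\subsection{Resolvents on product spaces}

Let $X=Y^r$, with base point $(o,\dots,o)$, again denoted by $o$. Coordinates are written as superscripts. Let $\Omega$ be the finite set of $r$-tuples $\omega=(\omega^1,\dots,\omega^r)$ of words of length $N$. Fix $\lambda>0$ and $\omega\in\Omega$, and write $\psi_i=\psi_{\omega^i}$. For $z\in X$ and $1\le i\le r$, define
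\begin{align*}
m(z)&=\max\{\ell/2,\psi_1(z^1),\dots,\psi_r(z^r)\},& v_0(z)&=\max\{\ell-m(z),0\},\\
v_i(z)&=\max\{v_{i-1}(z),\psi_i(z^i)\},& c_i(z)&=\frac{\lambda}{L^2}\bigl(v_i(z)-v_{i-1}(z)\bigr).
\end{align*}
These functions are continuous and nonnegative. Considering separately the cases $m(z)=\ell/2$ and $m(z)>\ell/2$, we see that $v_r(z)=m(z)$. Hence
\begin{equation}\label{wrap}
v_0(z)=\max\{\ell-v_r(z),0\}.
\end{equation}
Moreover,
\begin{equation}\label{compl}
\psi_i(z^i)\le v_i(z),\quad\text{with equality if }c_i(z)>0.
\end{equation}

\begin{lemma}\label{mono}
For all $z,w\in X$,
\[
\sum_{i=1}^r\bigl(c_i(z)-c_i(w)\bigr)\bigl(\psi_i(z^i)-\psi_i(w^i)\bigr)\ge0.
\]
\end{lemma}
\begin{proof}
Let $\Delta_i=v_i(z)-v_i(w)$. By \eqref{compl}, $c_i(z)(\psi_i(z^i)-\psi_i(w^i))\ge c_i(z)\Delta_i$, and symmetrically with $z$ and $w$ exchanged. The sum is therefore at least
\[
\frac{\lambda}{L^2}\sum_{i=1}^r(\Delta_i-\Delta_{i-1})\Delta_i\ge\frac{\lambda}{2L^2}(\Delta_r^2-\Delta_0^2).
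\]
By \eqref{wrap}, $|\Delta_0|\le|\Delta_r|$.
\end{proof}

\begin{proposition}\label{family}
For all $\gamma>0$ and $x\in X$, there is a unique point $z=J^\omega_\gamma x$ such that
\begin{equation}\label{res}
z^i=P^{\psi_i}_{\gamma c_i(z)}x^i\qquad(1\le i\le r).
\end{equation}
The family $(J^\omega_{\gamma_n})$ is $M$-admissible for every $M\ge\frac12\sqrt r\,(N+2)\delta$.
\end{proposition}
\begin{proof}
For $a\in[0,\lambda m(x)]^r$, let $z(a)$ have coordinates $P^{\psi_i}_{\gamma a_i}x^i$. By Lemma~\ref{prox}, $z(a)$ depends continuously on $a$ and $m(z(a))\le m(x)$. Thus $a\mapsto(c_i(z(a)))_i$ is a continuous self-mapping of this cube. Brouwer's theorem yields a solution of \eqref{res}.

Let $z$ and $w$ be solutions for $x$ and $y$, with the same $\gamma$. Summing Lemma~\ref{prox}(i) over the coordinates and using Lemma~\ref{mono}, we get $\ip{x}{w}_z+\ip{y}{z}_w\le0$. As $\ip{y}{z}_w=d^2(z,w)-\ip{y}{w}_z$, it follows by \eqref{CS} that
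\[
d^2(z,w)\le\ip{y}{w}_z-\ip{x}{w}_z\le d(z,w)\,d(x,y).
\]
So the solution is unique and $J^\omega_\gamma$ is nonexpansive.

By Lemma~\ref{prox}(iii) and uniqueness,
\[
J^\omega_\gamma x=J^\omega_{(1-\alpha)\gamma}\bigl((1-\alpha)x+\alpha J^\omega_\gamma x\bigr)\qquad(0\le\alpha<1).
\]
As in \cite{Sip22a}, this identity implies \eqref{JFNE}: apply it to both points and use that $J^\omega_s$ is nonexpansive for $s=(1-\alpha)\gamma_k=(1-\beta)\gamma_l$. The case $s=0$ is trivial.

It remains to find a common fixed point. By Lemma~\ref{sets}(iii), $d(o,H_{\omega^i})\le\ell+2$. Hence there is $p^i\in Y$ with $d(o,p^i)\le(N+2)\delta/2$ and $d(p^i,H_{\omega^i})\le(N-1)\delta/2$. Then $\psi_i(p^i)\le L(N-1)\delta/2\le\ell/2$. It follows that $c_i(p)=0$ for all $i$, so $p$ is fixed by every $J_\gamma^\omega$.
\end{proof}

When $Y$ is the hyperbolic plane, these mappings are resolvents in the usual Riemannian sense. Indeed, \eqref{res} says that $\exp_z^{-1}x\in\gamma A(z)$, where $A(z)=\prod_ic_i(z)\partial\psi_i(z^i)$. The subgradient inequality and Lemma~\ref{mono} show that the set-valued vector field $A$ is monotone.

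\begin{lemma}\label{speed}
Let $z=J^\omega_\gamma x$ and $\theta=\frac{\lambda\gamma}{1+\lambda\gamma}$.
\begin{enumerate}
\item For $1\le i\le r$, we have $\psi_i(z^i)\ge\min\{\psi_i(x^i),\,(1-\theta)\psi_i(x^i)+\theta v_{i-1}(z)\}$.
\item If $a\le\min\{\ell,\psi_r(z^r)\}$, then $d(x,z)\ge\dfrac{\lambda\gamma}{L^2\sqrt r}\,(2a-\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $c_i(z)=0$, then $z^i=x^i$. Otherwise, \eqref{compl} and Lemma~\ref{prox}(ii) give
\[
\psi_i(z^i)\ge\psi_i(x^i)-\gamma c_i(z)L^2=\psi_i(x^i)-\lambda\gamma\bigl(\psi_i(z^i)-v_{i-1}(z)\bigr),
\]
and we solve for $\psi_i(z^i)$.

(ii) We claim that $d(x^i,z^i)\ge\gamma c_i(z)$. We may assume that $c_i(z)>0$. Then $\psi_i(z^i)=v_i(z)>0$, so the point $q$ of $H_{\omega^i}$ nearest to $z^i$ differs from $z^i$. By Lemma~\ref{psi}(i), Lemma~\ref{prox}(i) and \eqref{CS},
\[
\gamma c_i(z)\,d(z^i,q)\le\gamma c_i(z)\psi_i(z^i)\le-\ip{x^i}{q}_{z^i}\le d(x^i,z^i)\,d(z^i,q),
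\]
which proves the claim. Consequently,
\[
\sqrt r\,d(x,z)\ge\gamma\sum_{i=1}^rc_i(z)=\frac{\lambda\gamma}{L^2}\bigl(v_r(z)-v_0(z)\bigr).
\]
Here $v_r(z)\ge a$ and, by \eqref{wrap}, $v_0(z)\le\ell-a$.
\end{proof}

\subsection{Arbitrary methods}

By Lemma~\ref{speed}, the residual stays large until $\psi_r$ has decreased, and the resolvents pass a decrease from one coordinate to the next at a limited speed. We now show that a method is unlikely to get ahead of this propagation.

Fix $n$, $r$ and $\lambda$. Let $\theta_k=\frac{\lambda\gamma_k}{1+\lambda\gamma_k}$, and let $\xi_0,\dots,\xi_n$ be independent random variables with $\Pr(\xi_k=j)=(1-\theta_k)\theta_k^j$ for $j\in\N$. For $0\le k\le n+1$ and $0\le i\le r$, put
\[
\pi_{k,i}=\Pr(\xi_0+\dots+\xi_{k-1}\ge i).
\]
These numbers do not depend on $B$, $N$ or $\delta$. We have $\pi_{k,0}=1$. For $i\ge1$ we have $0=\pi_{0,i}\le\pi_{1,i}\le\dots\le\pi_{n+1,i}<1$ and, conditioning on whether $\xi_k=0$,
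\begin{equation}\label{pi}
\pi_{k+1,i}=(1-\theta_k)\pi_{k,i}+\theta_k\pi_{k+1,i-1}.
\end{equation}
For $0\le k\le n+1$ and $1\le i\le r$, define
\[
j_{k,i}=\lceil N\pi_{k,i}\rceil+7k+1.
\]
We assume that $N$ is so large that all $j_{k,i}<N$. A point $x\in X$ is \emph{$k$-remote} for $\omega$ if $x^i\notin H_{\omega^i|j_{k,i}}$ for all $i$. We write $\omega\sim_k\tilde\omega$ if, for all $i$, the words $\omega^i$ and $\tilde\omega^i$ have the same first $j_{k,i}-1$ letters. The equivalence relation $\sim_{k+1}$ refines $\sim_k$.

\begin{lemma}\label{remote}
Let $0\le k\le n$, let $x$ be $k$-remote for $\omega$, and let $z=J^\omega_{\gamma_k}x$.
\begin{enumerate}
\item $\psi_i(z^i)\ge\ell(1-\pi_{k+1,i})-(7k+3)\delta$ for $1\le i\le r$.
\item If $\tilde\omega\sim_{k+1}\omega$, then $x$ is $k$-remote for $\tilde\omega$ and $J^{\tilde\omega}_{\gamma_k}x=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
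(i) Put $b_i=\ell(1-\pi_{k+1,i})-(7k+3)\delta$ for $0\le i\le r$. For $i\ge1$, Lemma~\ref{psi}(ii) gives
\[
\psi_i(x^i)\ge(N-j_{k,i}-1)\delta\ge\ell(1-\pi_{k,i})-(7k+3)\delta\ge b_i.
\]
We have $v_0(z)\ge0\ge b_0$. If $v_{i-1}(z)\ge b_{i-1}$, then, by \eqref{pi}, both terms of the minimum in Lemma~\ref{speed}(i) are at least $b_i$. Thus $v_i(z)\ge\psi_i(z^i)\ge b_i$, and (i) follows by induction on $i$.

(ii) The first assertion holds because $j_{k,i}\le j_{k+1,i}-1$. Fix $i$ and let $j'=j_{k+1,i}-2$. Then $j_{k,i}<j'<N$ and
\[
(N-j'+2)\delta\le\ell(1-\pi_{k+1,i})-(7k+4)\delta<\psi_i(z^i).
\]
By Lemma~\ref{psi}(iii), $z^i\notin H_{\omega^i|j'}$. As $\omega^i$ and $\tilde\omega^i$ share their first $j'+1$ letters, Lemma~\ref{psi}(ii) shows that $\psi_{\omega^i}$ and $\psi_{\tilde\omega^i}$ coincide near $z^i$.

This holds for all $i$, so the numbers $c_i(z)$ are the same for $\omega$ and $\tilde\omega$. Furthermore, $z^i$ is a local, hence global, minimizer of the convex function $\gamma_kc_i(z)\psi_{\tilde\omega^i}+\frac12d^2(x^i,\cdot)$. Therefore $z$ solves \eqref{res} for $\tilde\omega$.
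\end{proof}

\begin{lemma}\label{information}
Run any method on $T_k=J^\omega_{\gamma_k}$. For at least a fraction $1-(n+1)r/B$ of all $\omega\in\Omega$, the point $x_k$ is $k$-remote for every $k\le n$.
\end{lemma}
\begin{proof}
Let $\Omega_k$ be the set of those $\omega$ for which $x_l$ is $l$-remote for all $l<k$. We claim that $\Omega_k$ is a union of $\sim_k$-classes, on each of which the answers $T_0x_0,\dots,T_{k-1}x_{k-1}$, and hence $x_k$, are constant.

This is clear for $k=0$. Suppose that it holds for some $k\le n$, and let $\omega\in\Omega_{k+1}$ and $\tilde\omega\sim_{k+1}\omega$. Then $\tilde\omega\in\Omega_k$, with the same earlier answers and the same $x_k$. By Lemma~\ref{remote}(ii), $\tilde\omega\in\Omega_{k+1}$ and the next answer is also the same. The claim follows.

Consider a $\sim_k$-class contained in $\Omega_k$, where $k\le n$, and fix $i$. The letter of $\omega^i$ in position $j_{k,i}$ is uniformly distributed on this class. By Lemma~\ref{sets}(i), at most one of its $B$ values gives $x_k^i\in H_{\omega^i|j_{k,i}}$. Hence $|\Omega_k\setminus\Omega_{k+1}|\le r|\Omega|/B$. Sum over $k=0,\dots,n$.
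\end{proof}

\begin{proposition}\label{lower}
Let $n\in\N$, $r\ge1$, $\lambda>0$, $\eta\in(0,1)$ and
\[
K<\frac{2\lambda\Gamma_n}{r}\,(1-2\pi_{n+1,r}).
\]
For all sufficiently large $M$, there is a finite nonempty collection of $M$-admissible families on $Y^r$ such that every method satisfies $d(x_n,T_nx_n)\ge KM\gamma_n/\Gamma_n$ for at least a fraction $1-\eta$ of them.
\end{proposition}
\begin{proof}
If $K\le0$, the family of identity mappings will do. Let $K>0$. Choose $B\ge(n+1)r/\eta$, and choose $N$ so large that all $j_{k,i}<N$ and
\begin{equation}\label{N}
\frac{2\lambda\Gamma_n}{r}\cdot\frac{N}{(N+2)L^3}\Bigl(1-2\pi_{n+1,r}-\frac{14n+6}{N}\Bigr)\ge K.
\end{equation}
Given $M$, let $\delta=\bigl\lfloor\frac{2M}{(N+2)\sqrt r}\bigr\rfloor$. For large $M$, \eqref{delta} holds, and the families $(J^\omega_{\gamma_k})_k$, $\omega\in\Omega$, are $M$-admissible by Proposition~\ref{family}. Since $L\delta\ge\delta+1$, we also have
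\begin{equation}\label{ell}
\frac{\ell}{\sqrt r}\ge\frac{2M}{r}\cdot\frac{N}{(N+2)L}.
\end{equation}

By Lemma~\ref{information}, $x_n$ is $n$-remote for at least a fraction $1-\eta$ of all $\omega$. For these $\omega$, Lemma~\ref{remote}(i) allows us to apply Lemma~\ref{speed}(ii) with $a=\ell(1-\pi_{n+1,r})-(7n+3)\delta$. We obtain
\[
d(x_n,T_nx_n)\ge\frac{\lambda\gamma_n\ell}{L^2\sqrt r}\Bigl(1-2\pi_{n+1,r}-\frac{14n+6}{N}\Bigr).
\]
Now use \eqref{ell} and \eqref{N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We have $\nu\le\sqrt2$. If $\nu\ge1$, the asserted lower bound is negative, so assume that $\nu<1$. Put
\[
s=2\nu\ln\frac1\nu\in(0,1),\qquad\lambda=\frac{(1-s)r}{\Gamma_n},\qquad h=\frac1{2\nu r}.
\]
For $k\le n$ we have $\gamma_k/\Gamma_n\le\nu$, so $h\lambda\gamma_k\le\frac12$ and
\[
\mathbb E(1+h)^{\xi_k}=\frac1{1-h\lambda\gamma_k}\le\exp\bigl(h\lambda\gamma_k+(h\lambda\gamma_k)^2\bigr).
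\]
Markov's inequality and $\ln(1+h)\ge h-h^2/2$ give
\[
\pi_{n+1,r}\le(1+h)^{-r}\prod_{k=0}^n\mathbb E(1+h)^{\xi_k}
\le\exp\Bigl(-srh+r^2h^2\Bigl(\varepsilon_n+\frac1{2r}\Bigr)\Bigr)\le e^{1/4}\nu<\nu\ln4.
\]
Therefore
\[
\frac{2\lambda\Gamma_n}{r}(1-2\pi_{n+1,r})\ge2-2s-4\pi_{n+1,r}>2-4\nu\ln\frac4\nu,
\]
and Proposition~\ref{lower} applies.
\end{proof}

A small number of factors already rules out the Hilbert space constant. Take constant step sizes, $r=11$ and $\lambda\Gamma_n=7$. As $n\to\infty$, the sum $\xi_0+\dots+\xi_n$ converges in distribution to a Poisson variable of mean $7$, so $\pi_{n+1,11}\to0.0985\ldots$. Thus Proposition~\ref{lower} holds on $Y^{11}$ with $K=1.02$ for all large $n$.

\subsection{Rates that are independent of the space}

Let $K_n$ be the infimum of the numbers $K$ with the following property: for every complete CAT(0) space with a base point and every $M>0$, some method guarantees $d(x_n,T_nx_n)\le KM\gamma_n/\Gamma_n$ for all $M$-admissible families. Since metrics can be rescaled, $K_n$ does not change if $M$ is fixed in advance.

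\begin{corollary}\label{constant}
For all $n\in\N$,
\[
2-4\sqrt{\varepsilon_n}\,\ln\frac4{\sqrt{\varepsilon_n}}\le K_n\le\frac2{1+\varepsilon_n/8}.
\]
In particular, $K_n\to2$ if and only if $\max_{k\le n}\gamma_k/\Gamma_n\to0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} and let $r\to\infty$. If $\mu_n=\max_{k\le n}\gamma_k/\Gamma_n$, then $\mu_n^2\le\varepsilon_n\le\mu_n$, which gives the second assertion.
\end{proof}

We return to the step sizes of \cite{CheLeu}, for which the rate of $(T_n)$-asymptotic regularity obtained there is $10M(k+1)-2$.

\begin{corollary}
Let $\gamma_n=\frac{n+2}{n+1}$ and let $M$ be a positive integer.
\begin{enumerate}
\item For every $M$-admissible family on a CAT(0) space, the iteration \eqref{halpern} with $x_0=u=o$ and $\alpha_n=\Gamma_n/\Gamma_{n+1}$ is $(T_n)$-asymptotically regular with rate $2M(k+1)-1$.
\item Let $\Phi:\N\to\N$. Suppose that on every complete CAT(0) space with a base point there is a method for which $\Phi$ is a rate of $(T_n)$-asymptotic regularity for all $M$-admissible families. Then $\liminf_{k\to\infty}\Phi(k)/k\ge2M$.
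\end{enumerate}
\end{corollary}
\begin{proof}
As $(\gamma_n)$ is decreasing, $\gamma_n/\Gamma_n\le\frac1{n+1}$, and (i) follows from Proposition~\ref{upper}(i).

The hypothesis of (ii) gives $K_nM\gamma_n/\Gamma_n\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. By Corollary~\ref{constant}, the left-hand side is $(2-o(1))M/n$. If $\Phi(k)\le cMk$ for infinitely many $k$, with $0<c<2$, then taking $n=\lceil cMk\rceil$ yields a contradiction.
\end{proof}

For constant step sizes, that is, for a single firmly nonexpansive mapping, the best residual that can be guaranteed is $K_nM/(n+1)$. Proposition~\ref{upper}(ii) and Corollary~\ref{constant} give absolute constants $c,C>0$ such that
\[
c\,\frac{\ln n}{n}\le2-K_n\le C\,\frac{\ln n}{\sqrt n}\qquad(n\ge2).
\]
We have not determined the exact order of $2-K_n$, nor the best constant on $Y^r$ for fixed $r\ge2$.

\end{document}
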